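# How Much Can an Explanation Leave Out? A Square-Root Law for Any-Order Neural Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work computes cardinally-minimal sufficient explanations for neural additive models (NAMs) with feature interactions. A minimal explanation need not be short, however: for a general network, it can consist of the entire input, at every input. We ask how many features the explanation of a typical prediction can omit, given only the interaction structure of the model. For independent discrete features and any fixed interaction order, we determine the answer up to constant factors. Every NAM of order $k$ on $n$ features, with average interaction degree $\bar d$, admits explanations that omit $\Omega\big(n/(k^2\sqrt{\bar d+1})\big)$ features on 99% of its inputs. Conversely, pairwise interactions suffice to force a bound of $O(n/\sqrt{\bar d+1})$. The guarantee holds for arbitrary component functions, and the explanations can be found in polynomial time from the component tables, without a verifier or a MILP solver. Our main tool is an exact restriction theorem: with high probability, a polynomial threshold function of degree $k$ is constant on a random subcube of dimension $o(\sqrt n/k^2)$.

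## 1 Introduction

A sufficient explanation is a set of features whose observed values determine a prediction, however the remaining features are completed [10]. It is informative to the extent that it leaves features out. For general neural networks, finding a smallest explanation is $\Sigma_2^P$-hard [2]. Even an exact solver may return nothing useful, since the only sufficient explanation of parity is the full input.

Neural additive models [1] ease the computational difficulty. Bassan et al. [4] compute cardinally-minimal explanations for first-order NAMs with few verification queries. Refaeli, Elboher, Katz and Bassan [16] extend this approach to *Any-Order NAMs*, whose components depend on several features each. They treat two settings: sparse interaction graphs, and a componentwise notion called strong sufficiency.

These results concern the cost of finding the optimum and leave its size open. At one extreme, a first-order NAM on uniform bits can typically omit about half of its features. At the other, an unrestricted model may omit none. This suggests a question about the models in between: *does restricted interaction structure guarantee that explanations can omit features, and how many?*

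**Our contributions.** We answer this question for product distributions on finite feature domains.

- **Long explanations under pairwise interactions.** There are pairwise NAMs, with interactions confined to disjoint groups of $s$ features, whose typical explanations omit only $O(n/\sqrt s)$ features (Theorem 4).
- **A matching guarantee for every model.** Every NAM of order $k$ and average interaction degree $\bar d$ typically admits an explanation omitting $\Omega\big(n/(k^2\sqrt{\bar d+1})\big)$ features (Theorem 11). For the $s$-sparse models of [16], the worst case is therefore $\Theta(n/\sqrt s)$ at every fixed order $k\ge2$.
- **A certified algorithm without solvers.** A randomized algorithm attains this guarantee. Its output is always sufficient, and becomes strongly sufficient after terms are moved between the existing components (Proposition 10).
- **An exact restriction theorem.** A random set of $o(\sqrt n/k^2)$ features, chosen without looking at the model or the input, can be omitted with high probability (Theorem 7). The restriction lemma of Kabanets, Kane and Lu [11] gives approximate constancy and loses a factor exponential in $k^2$. Ours gives exact constancy and remains effective for $k=o(n^{1/4})$.

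Thus, at fixed order, worst-case explanation size is governed by the number of interaction partners per feature. In dense models, passing from order one to order two reduces the guaranteed number of omitted features from $\Theta(n)$ to $\Theta(\sqrt n)$. Higher orders cost only a further polynomial factor in $k$, which we place between $k$ and $k^2$.

The main text gives the statements and the ideas behind them. Complete proofs are in the appendix.

## 2 Preliminaries

**Notation.** The input domain is $\mathcal D=\mathcal X_1\times\dots\times\mathcal X_n$, with each $\mathcal X_i$ finite. A score $F:\mathcal D\to\mathbb R$ predicts $h_F(x)=\mathbb I[F(x)\ge0]$, and $\sigma(x)=2h_F(x)-1$ is the signed label. We write $x^{i\to v}$ for $x$ with its $i$th feature set to $v$. For $U\subseteq[n]$, the completions that leave $U$ free form the box
$$B(x,U)=\{z\in\mathcal D: z_j=x_j\text{ for all }j\notin U\}.$$
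For $0<\alpha\le1/2$, an input distribution is *$\alpha$-balanced* if the features are independent and every value of every feature has probability at least $\alpha$. By *uniform bits* we mean the uniform distribution on $\{-1,1\}^n$.

### 2.1 Any-Order NAMs

**Definition 1 (Any-Order NAM, as in [16]).** An Any-Order NAM is a score $F(x)=b+\sum_{T\in\mathcal H}f_T(x_T)$, where $\mathcal H$ is a family of nonempty subsets of $[n]$, called scopes. It has *order at most $k$* if every scope has at most $k$ elements.

We always take $k\ge1$, and we say that a function has order at most $k$ if it has such a representation. The components are arbitrary. On a finite domain, this is the same as allowing arbitrary ReLU networks.

The *interaction graph* joins two distinct features when some scope contains both. Its average degree is denoted by $\bar d$. The model is *$s$-sparse* if every connected component of this graph has at most $s$ vertices [16], in which case $\bar d+1\le s$.

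### 2.2 Average Sensitivity

On $\{-1,1\}^n$, the functions of order at most $k$ are the polynomials of degree at most $k$. We use the recent proof of the asymptotic Gotsman–Linial conjecture. Here $y^{\oplus i}$ denotes $y$ with its $i$th bit flipped.

**Theorem 2 (OpenAI [15]).** *If $p$ has degree at most $k$ and $y$ is uniform on $\{-1,1\}^n$, then*
$$\sum_{i=1}^n\Pr\big[h_p(y)\ne h_p(y^{\oplus i})\big]\le8k\sqrt n .$$

Since [15] is a recent preprint, Appendix E includes a proof.

## 3 The Size of Provable Explanations

**Definition 3 (Omission Number).** A set $S\subseteq[n]$ is a *sufficient explanation* for $F$ at $x$ if $h_F$ is constant on $B(x,[n]\setminus S)$. The *omission number* $\omega(F,x)$ is $n$ minus the smallest size of a sufficient explanation.

We allow all completions. An explanation in this sense remains sufficient when completions are restricted to a ball around $x$, so our guarantees hold for every norm and radius.

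Following [16], a set $S$ is *strongly sufficient* if the prediction is preserved even when each component chooses its own completion of the features outside $S$. This implies sufficiency. Unlike sufficiency, it depends on how $F$ is divided into components.

**Example.** In a first-order NAM, we may omit every feature whose observed value minimizes $\sigma(x)f_i$, since changing these features can only reinforce the prediction. On uniform bits, this typically omits at least $n/2-O(\sqrt n)$ features. Majority on an odd number of bits has $\omega=(n-1)/2$ everywhere, so the fraction one half is optimal. With interactions the argument fails, because the minimizing value of one feature depends on the values of the others.

## 4 Long Explanations for Constant-Order NAMs

We first show that this failure is unavoidable, even at order two.

**Theorem 4.** *Let $s$ divide $n$, and let $0<\delta<1$. There is an $s$-sparse NAM $F$ of order at most two such that, on uniform bits, with probability at least $1-\delta$,*
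$$\omega(F,x)\le2\sqrt{\ln(2/\delta)}\cdot\frac n{\sqrt s}.$$

The model divides the features into groups of size $s$ and tests whether the group sums are small on average. A typical group sum has magnitude about $\sqrt s$. Freeing many more than $\sqrt s$ features per group lets a completion violate the test, whichever features are chosen.

This model usually predicts the same label, but that is inessential. One extra feature gives an order-three model with equally likely labels, average degree at most $s+1$, and the same bound (Appendix B).

In dense models, higher orders reduce the omission number further.

**Proposition 5.** *For $2\le k\le n$ and $0<\delta<1$, there is a NAM $F$ of order at most $k$ such that, on uniform bits, with probability at least $1-\delta$,*
$$\omega(F,x)\le\frac{1+\sqrt{2n\ln(2/\delta)}}{k-1}.$$

## 5 An Exact Restriction Theorem for Any-Order NAMs

Theorem 2 controls the effect of changing one feature. Sufficiency requires control of all completions at once, and a union bound over completions reaches only logarithmically many features. We instead bound the total size of the model's finite differences.

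### 5.1 Certifying a Box by Finite Differences

For $G:\mathcal D\to\mathbb R$, let $D_{i,v}G(x)=G(x^{i\to v})-G(x)$. A *pattern on $U$* is a pair $\tau=(T,v)$ with $T\subseteq U$ and $v\in\prod_{i\in T}\mathcal X_i$. Its size is $|\tau|=|T|$. We set $D_\tau=\prod_{i\in T}D_{i,v_i}$, where the factors commute and the empty pattern gives the identity. These operators have four elementary properties.

- **(a)** $D_\tau$ does not increase the order of a function.
- **(b)** For nonempty $T$, we have $D_\tau G=0$ unless some scope of $G$ contains $T$.
- **(c)** $D_\tau G(x)=0$ if $v_i=x_i$ for some $i\in T$.
- **(d)** For $z\in B(x,U)$, expanding $\prod_{i\in U}(\mathrm{Id}+D_{i,z_i})$ gives $G(z)=\sum_{T\subseteq U}D_{(T,z_T)}G(x)$.

**Definition 6 (Stability).** The function $G$ is *stable at $(x,U)$* if
$$\sum_{\tau\text{ on }U,\ \tau\ne\emptyset}|D_\tau G(x)|\le\tfrac12|G(x)|.$$

By (d), stability implies that $\operatorname{sgn}G\in\{-1,0,1\}$ is constant on $B(x,U)$. In particular, $[n]\setminus U$ is then a sufficient explanation.

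Let $\psi(\gamma)=\gamma\ln(e+1/\gamma)$, with $\psi(0)=0$. This function is continuous and concave on $[0,\infty)$.

**Theorem 7.** *Let $G$ have order at most $k$ on $n$ features. Draw $x$ from an $\alpha$-balanced distribution, and independently draw a uniformly random set $U$ of $u$ features. Then, with $C=1200$,*
$$\Pr\big[G\text{ is not stable at }(x,U)\big]\le C\,\psi\!\left(\frac{k^2u}{\alpha\sqrt n}\right).$$

For fixed $k$ and $\alpha$, the bound is optimal up to the logarithm in $\psi$. Indeed, for $u\ge2$, majority is nonconstant on the box with probability $\Omega(\min\{1,u/\sqrt n\})$.

The theorem also gives a size guarantee for the standard greedy remove-and-verify procedure. With a complete verifier and a random feature order, its first $o(\sqrt n/k^2)$ removals all succeed with high probability.

### 5.2 Freeing One Feature at a Time

The proof rests on two lemmas. For a nonzero vector $a$, write $\hat a=a/\|a\|_1$. The first lemma says that a vector of low-order functions changes direction slowly, regardless of its dimension.

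**Lemma 8.** *Suppose that every coordinate of $P:\mathcal D\to\mathbb R^m\setminus\{0\}$ has order at most $k$. Under an $\alpha$-balanced distribution,*
$$\sum_{i=1}^n\sum_{v\in\mathcal X_i}\mathbb E\,\big\|\hat P(x^{i\to v})-\hat P(x)\big\|_1\le\frac{64k\sqrt n}{\alpha}.$$

Now assume that $G$ never vanishes, and collect its differences in the vector $P_V(x)=(D_\tau G(x))_{\tau\text{ on }V}$. The absolute values of the entries of $\hat P_V(x)$ form a probability distribution $\pi^x_V$ on patterns. Stability at $(x,V)$ says exactly that the empty pattern has probability at least $2/3$.

**Lemma 9.** *Let $i\notin V$. Draw a pattern from $\pi^x_{V\cup\{i\}}$ and restrict it to $V$. The total variation distance between the resulting distribution and $\pi^x_V$ is at most*
$$\eta(x,V,i):=\sum_{v\in\mathcal X_i}\big\|\hat P_V(x^{i\to v})-\hat P_V(x)\big\|_1 .$$

To prove Theorem 7, we keep freeing random features beyond $U$, until about $\sqrt n/k$ are free. A sampled pattern still contains at most $k$ features, so by symmetry it rarely meets $U$. The two lemmas transfer this conclusion back to the moment when only $U$ was free. At that moment, a pattern that misses $U$ is empty.

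## 6 A Square-Root Law for Sparse Interactions

### 6.1 Finding Features That Can Be Omitted Together

Applied to $F$ itself, Theorem 7 omits about $\sqrt n$ features. To exploit sparsity, we apply it to the *comparison functions*
$$F_{i,v,v'}(z)=F(z^{i\to v})-F(z^{i\to v'}).$$
Each has order at most $k$ and depends only on the neighbors of $i$. If all comparisons for $i$ are stable, then the model ranks the values of feature $i$ in the same way throughout the box. This restores the first-order argument of Section 3.

> **Algorithm 1: Omitting stably ranked features**
>
> **Input:** Any-Order NAM $F$, input $x$, sampling rate $\rho$
>
> 1. Let $A$ be the set of features of degree at most $2\bar d$.
> 2. Form $R$ by including each $i\in A$ independently with probability $\rho$.
> 3. Let $R_{\rm ok}$ consist of those $i\in R$ for which every $F_{i,v,v'}$ is stable at $(x,R)$.
> 4. Let $U$ consist of those $i\in R_{\rm ok}$ for which $x_i$ minimizes $v\mapsto\sigma(x)F(x^{i\to v})$.
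> 5. **Return** $S=[n]\setminus U$.

**Proposition 10.** *For every input and every outcome of the sampling, Algorithm 1 returns a sufficient explanation. Moreover, there is a decomposition of $F$ with the same scopes, depending on $x$ and $S$, for which $S$ is strongly sufficient.*

The change of decomposition is necessary in general. Adding a large multiple of a bit $x_i$ to one component and subtracting it from another leaves $F$ unchanged, but forces $i$ into every strongly sufficient explanation.

### 6.2 The Number of Omitted Features

**Theorem 11.** *For all $0<\alpha\le1/2$ and $0<\delta<1$, there is a constant $c=c(\alpha,\delta)>0$ with the following property. Let $F$ be any NAM of order at most $k$ and average interaction degree $\bar d$, and draw $x$ from an $\alpha$-balanced distribution. With probability at least $1-\delta$,*
$$\omega(F,x)\ge\left\lfloor\frac{c\,n}{k^2\sqrt{\bar d+1}}\right\rfloor .$$
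*For a suitable $\rho$, Algorithm 1 omits at least this many features with probability at least $1-\delta$ over $x$ and $R$.*

Together with Theorem 4, this determines the worst case at every fixed order.

**Corollary 12.** *Fix $k\ge2$ and $0<\delta<1/2$, and let $s$ divide $n$. Let $m(n,s)$ be the largest integer such that every $s$-sparse NAM of order at most $k$ satisfies $\Pr[\omega(F,x)\ge m(n,s)]\ge1-\delta$ on uniform bits. As $n\to\infty$, uniformly in $s$,*
$$m(n,s)=\Theta\big(n/\sqrt s\big).$$
*The same holds if $s$-sparsity is replaced by the weaker condition $\bar d+1\le s$.*

**Complexity.** By (b) and (c), the stability tests involve only patterns that lie within a scope and differ from $x$ in each of their features. Algorithm 1 therefore runs in time polynomial in $n$ and the total size of the component tables, $\sum_{T\in\mathcal H}\prod_{i\in T}|\mathcal X_i|$. It uses the component networks only through forward evaluations.

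## 7 Related Work

**Formal XAI.** The closest work is that of Refaeli et al. [16], from which we take the model class, $s$-sparsity and strong sufficiency. That paper and [4] optimize an explanation for a given model and input. We bound the value of the optimum over the whole model class. Blanc, Lange and Tan [6] give size guarantees under the uniform distribution for explanations that may fail on a small fraction of completions. Our explanations allow no failing completion. In the terminology of Boolean functions, $n-\omega(F,x)$ is the certificate complexity of $h_F$ at $x$.

**Polynomial threshold functions.** Kabanets, Kane and Lu [11] consider a random restriction that leaves each bit free with probability $r$. They show that a degree-$k$ threshold function becomes $\varepsilon$-close to a constant, except with probability
$$(\sqrt r+\varepsilon)\big(\log\tfrac1r\,\log\tfrac1\varepsilon\big)^{O(k^2)}.$$
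Chang et al. [7] recently used this lemma to bound the tails of pointwise sensitivity. Deducing exact constancy on $u$ bits directly from it requires $\varepsilon<2^{-u}$, which gives $u=n^{\Omega(1/k^2)}$. We expect that the concentration estimates inside its proof also yield the scale $\sqrt n$ for fixed $k$, but they carry the same exponential loss in $k^2$.

Polynomial dependence on the degree was known for related restriction statements in Gaussian space [13]. That work, like Kane's [12], compares a polynomial with its successive derivatives, and the same idea motivates Definition 6. Theorem 7 extends the edge bound of [15] to subcubes of arbitrary dimension, at the cost of a factor $k$ and a logarithm.

**Other ingredients.** Cauchy projections are a standard tool for $\ell_1$ geometry [9], and their signs were studied by Li, Samorodnitsky and Hopcroft [14]. The two-sample reduction from product distributions to the cube follows [5]. A gain of order $1/\sqrt d$ at degree $d$ also appears in bounded-degree constraint satisfaction [3], where the aim is to find one good assignment. Here we need a guarantee over an entire box around a prescribed input.

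## 8 Conclusion

At any fixed order $k\ge2$, the number of features that a typical explanation is guaranteed to omit is $\Theta(n/\sqrt{\bar d+1})$. Bounded average degree therefore guarantees the omission of a constant fraction of the features, even when the interaction graph is connected. Bounded order alone guarantees only $\Theta(\sqrt n)$. Sparse interactions thus benefit the size of explanations as well as the cost of computing them.

---

# Appendix

Appendix A discusses limitations. Appendices B, C and D prove the results of Sections 4, 5 and 6. Appendix E proves the imported Theorem 2.

## A Limitations

The dependence on the order is not tight. For dense models, the guaranteed omission number lies between $\Omega(\sqrt n/k^2)$ and $O(\sqrt n/k)$. Our constants are not optimized, and we make no claim about performance at benchmark sizes. Algorithm 1 matches the worst-case bound, but need not find a minimum explanation for a particular model.

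Some assumption on the distribution is necessary, because a conjunction needs every feature at its satisfying input. The results also fail for arbitrary components on continuous features. Take $F(x)=1-2\sum_i\phi(x_i)$ on $[0,1]^n$, where $\phi$ is a sufficiently narrow ReLU bump of height one. Most inputs have score $1$, yet freeing any single feature permits the score $-1$.

## B Proofs for Section 4

**Proof of Theorem 4.** Partition the features into $n/s$ groups of size $s$. Let $Y_\ell(x)$ be the sum of the bits in group $\ell$, and set
$$Q(x)=\sum_\ell Y_\ell(x)^2,\qquad K=4n\ln(2/\delta),\qquad F(x)=\lfloor K\rfloor+\tfrac12-Q(x).$$
This model is $s$-sparse and has order at most two. Since $Q$ takes integer values, $F$ never vanishes, and it is positive exactly when $Q\le K$.

The even moments of $Y_\ell/\sqrt s$ are at most those of a standard Gaussian, so $\mathbb E\,e^{Y_\ell^2/(4s)}\le\sqrt2$. The quantity $Q/(4n)$ is the average of the $Y_\ell^2/(4s)$. Convexity gives $\mathbb E\,e^{Q/(4n)}\le\sqrt2$, and Markov's inequality gives $\Pr[Q>K]\le\delta$.

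Suppose that $Q(x)\le K$ and that a sufficient explanation omits $u_\ell$ features from group $\ell$. In each group, set all free bits to the sign of the sum of the fixed bits, choosing $+1$ if that sum is zero. The resulting completion $z$ satisfies $|Y_\ell(z)|\ge u_\ell$. Sufficiency forces $\sum_\ell u_\ell^2\le Q(z)\le K$. By Cauchy–Schwarz, $\sum_\ell u_\ell\le\sqrt{Kn/s}$, which is the stated bound. $\square$

For equally likely labels, add a uniform bit $x_0$ and use the score $x_0F(x)$. Every sufficient explanation contains $x_0$, and its remaining features must be sufficient for $F$. The order is at most three, and the average degree is $n(s+1)/(n+1)\le s+1$.

**Proof of Proposition 5.** Let $N(x)$ count the bits equal to $+1$. Put
$$w=\sqrt{\tfrac n2\ln\tfrac2\delta},\qquad g=\left\lceil\frac{2w+1}{k-1}\right\rceil,\qquad\theta_j=\left\lceil\tfrac n2-w\right\rceil-\tfrac12+jg,$$
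and define $F(x)=\prod_{j=0}^{k-1}(N(x)-\theta_j)$.

By Hoeffding's inequality, $|N(x)-n/2|\le w$ with probability at least $1-\delta$. In that event, $N(x)$ lies between two consecutive roots, in an interval containing exactly $g$ integers. A box with $u$ free bits realizes $u+1$ consecutive values of $N$, including $N(x)$. The label changes across each root, so sufficiency requires $u\le g-1<(2w+1)/(k-1)$. $\square$

## C Proofs for Section 5

**Lemma A.1.** *Let $a,b\in\mathbb R^m$ satisfy $\|a\|_1=\|b\|_1=1$, and let $g$ have independent standard Cauchy entries. Then*
$$\Pr\big[\operatorname{sgn}\langle g,a\rangle\ne\operatorname{sgn}\langle g,b\rangle\big]\ge\tfrac18\|a-b\|_1.$$

**Proof.** Write $X=\langle g,a\rangle$, $Y=\langle g,b\rangle$ and $\eta=\|a-b\|_1$, and let $q$ be the probability in question. Both $X$ and $Y$ are nonzero almost surely, and $\mathbb E\cos(sX+tY)=e^{-\|sa+tb\|_1}$ for all real $s,t$.

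The functions $\phi_R(y)=\frac2\pi\int_{1/R}^R\frac{\sin(sy)}s\,ds$ are uniformly bounded and converge to $\operatorname{sgn}y$ as $R\to\infty$. Hence
$$2q=\lim_{R\to\infty}\mathbb E\big[\phi_R(X)^2-\phi_R(X)\phi_R(Y)\big].$$
By the product formula for sines, the expectation equals
$$\frac2{\pi^2}\iint_{[1/R,R]^2}\Big[\big(e^{-|s-t|}-e^{-\|sa-tb\|_1}\big)+\big(e^{-\|sa+tb\|_1}-e^{-(s+t)}\big)\Big]\frac{ds\,dt}{st}.$$
Both differences are nonnegative by the triangle inequality. We discard the second and pass to the limit by monotone convergence.

On the region $t<s$, substitute $t=rs$ and apply Frullani's formula to the integral in $s$. The double integral over this region becomes
$$\int_0^1\ln\frac{\|a-rb\|_1}{1-r}\,\frac{dr}r\ \ge\ \int_0^{\eta/2}\ln\frac{\eta-w}{w}\,dw=\eta\ln2 .$$
The inequality uses $w=1-r$, the nonnegativity of the integrand, and the bounds $\eta\le2$ and $\|a-rb\|_1\ge\eta-w$. Exchanging $a$ and $b$ gives the same bound on the region $s<t$. Thus $q\ge(2\ln2/\pi^2)\,\eta\ge\eta/8$. $\square$

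**Proof of Lemma 8.** Let $x$ and $x'$ be independent inputs. We first show that every scalar function $G$ of order at most $k$ satisfies
$$\sum_i\Pr\big[h_G(x)\ne h_G(x^{i\to x_i'})\big]\le8k\sqrt n.\tag{1}$$
For $y\in\{-1,1\}^n$, let $z(y)$ take its $j$th feature from $x$ if $y_j=1$, and from $x'$ otherwise. Given $x$ and $x'$, the function $y\mapsto G(z(y))$ has degree at most $k$. For uniform $y$, the pair $(z(y),z(y^{\oplus i}))$ has the same unconditional distribution as $(x,x^{i\to x_i'})$. Averaging Theorem 2 over $x$ and $x'$ proves (1).

Apply (1) to $G=\langle g,P\rangle$ and average over a Cauchy vector $g$. Lemma A.1 gives
$$\sum_i\mathbb E\,\big\|\hat P(x^{i\to x_i'})-\hat P(x)\big\|_1\le64k\sqrt n.$$
The lemma follows because $x_i'$ is independent of $x$ and takes each value with probability at least $\alpha$. $\square$

**Proof of Lemma 9.** Put $a=P_V(x)$, $b_v=P_V(x^{i\to v})$ and $\eta_v=\|\hat b_v-\hat a\|_1$. The vector $P_{V\cup\{i\}}(x)$ consists of the block $a$, for patterns avoiding $i$, and one block $b_v-a$ for each $v\in\mathcal X_i$. Its norm is
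$$W=\|a\|_1+\sum_v\|b_v-a\|_1 ,$$
so $W\ge\|b_v\|_1$ for every $v$. With absolute values taken entrywise, the restricted pattern has distribution
$$\pi'=\frac1W\Big(|a|+\sum_v|b_v-a|\Big).$$

Let $r_v=\|b_v\|_1/\|a\|_1$. Then $\|b_v-r_va\|_1=\|b_v\|_1\eta_v\le W\eta_v$. Replacing each $b_v$ by $r_va$ in the numerator of $\pi'$ produces a multiple of $|a|$. Consequently, for some $\lambda>0$,
$$\|\pi'-\lambda\pi_V^x\|_1\le\sum_v\eta_v.$$
Both $\pi'$ and $\pi_V^x$ have total mass one, so $|1-\lambda|\le\sum_v\eta_v$ as well. Therefore $\frac12\|\pi'-\pi_V^x\|_1\le\sum_v\eta_v$. $\square$

**Proof of Theorem 7.** Adding a sufficiently small positive constant to $G$ makes it nowhere zero and leaves its nonempty differences unchanged. Instability is a strict inequality and there are finitely many pairs $(x,U)$, so every unstable pair remains unstable. We may therefore assume that $G$ never vanishes.

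Put $\gamma=k^2u/(\alpha\sqrt n)$. The claim is trivial if $u=0$ or $\gamma\ge1$. Otherwise, define
$$t_0=ku,\qquad t_1=\lceil ku/\gamma\rceil=\lceil\alpha\sqrt n/k\rceil .$$
Then $u\le t_0<t_1\le n$ and $t_1-1<n/2$.

Let $i_1,\dots,i_n$ be a uniformly random ordering of the features, independent of $x$. Write $V_t=\{i_1,\dots,i_t\}$, and take $U=V_u$. Given $x$ and the ordering, draw a pattern $\tau_t$ from $\pi^x_{V_t}$. By (b), $|\tau_t|\le k$ with probability one.

Given $V_t$, the next feature is uniform among the remaining $n-t$. By (a), Lemma 8 applies to $P_{V_t}$. Thus, for $t<t_1$,
$$\mathbb E\,\eta(x,V_t,i_{t+1})\le\frac{64k\sqrt n}{\alpha(n-t)}\le\kappa,\qquad\text{where }\ \kappa:=\frac{128k}{\alpha\sqrt n}=\frac{128\gamma}{ku}.\tag{2}$$

*From $u$ to $t_0$.* For $t\ge u$, let $q_t$ be the probability that $\tau_t$ contains a feature of $U$. Restricting a pattern to $V_t$ does not affect whether it meets $U$. Lemma 9 and (2) therefore give $q_t\le q_{t+1}+\kappa$ for $u\le t<t_1$, and hence
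$$q_u\le q_{t_0}+128\gamma.\tag{3}$$

*From $t_0$ to $t_1$.* Let $m_t=\mathbb E|\tau_t|/t$. The distribution $\pi^x_{V_t}$ does not depend on the order within $V_t$. Consequently, for each $j\le t$, the feature $i_j$ occurs in $\tau_t$ with probability exactly $m_t$. It follows that $q_{t_0}\le u\,m_{t_0}$, and that the restriction of $\tau_{t+1}$ to $V_t$ has expected size $t\,m_{t+1}$.

Pattern sizes lie in $[0,k]$, so Lemma 9 and (2) give
$$t\,m_t\le t\,m_{t+1}+k\kappa\qquad(t_0\le t<t_1).$$
Also, $m_{t_1}\le k/t_1\le\gamma/u$. Dividing by $t$ and summing, we obtain
$$q_{t_0}\le u\,m_{t_0}\le\gamma+uk\kappa\sum_{t=t_0}^{t_1-1}\frac1t\le\gamma+128\gamma\Big(1+\ln\frac1\gamma\Big),\tag{4}$$
where the last step uses $(t_1-1)/t_0<1/\gamma$.

*Conclusion.* By (3) and (4), $q_u\le257\gamma+128\gamma\ln(1/\gamma)\le385\,\psi(\gamma)$. On the other hand, $q_u=\mathbb E[1-\pi_U^x(\emptyset)]$, and instability means that $1-\pi_U^x(\emptyset)>1/3$. By Markov's inequality, instability has probability at most $3q_u\le1155\,\psi(\gamma)$. $\square$

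## D Proofs for Section 6

**Proof of Proposition 10.** Write $\sigma=\sigma(x)$. For $i\in U$, every comparison $F_{i,v,v'}$ has constant sign on $B(x,R)$. Hence $x_i$ minimizes $v\mapsto\sigma F(z^{i\to v})$ for every $z\in B(x,R)$.

Starting from any $z\in B(x,U)$, reset the features of $U$ to their observed values one at a time. No step increases $\sigma F$, so $\sigma F(z)\ge\sigma F(x)$. If $\sigma=1$, then $F(z)\ge F(x)\ge0$. If $\sigma=-1$, then $F(z)\le F(x)<0$. This proves sufficiency.

For strong sufficiency, put $a_\tau=\sigma D_\tau F(x)$. By (d), every $z\in\mathcal D$ satisfies
$$\sigma F(z)=\sigma F(x)+\sum_{T\ne\emptyset}a_{(T,z_T)}.$$
Let $i\in U$ and $v\in\mathcal X_i$. Step 4 of the algorithm gives $a_{(\{i\},v)}\ge0$. For a pattern $\tau$ avoiding $i$, we have $D_\tau F_{i,v,x_i}(x)=D_\tau D_{i,v}F(x)$. The stability of $F_{i,v,x_i}$ therefore implies
$$\sum_{\substack{T\subseteq U\\ i\in T,\ |T|\ge2}}M_{T,i}(v)\le a_{(\{i\},v)},\qquad\text{where }\ M_{T,i}(v):=\max_{w:\,w_i=v}|a_{(T,w)}|.\tag{5}$$
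For nonempty $T$, define
$$g_T(z_T)=\begin{cases}a_{(T,z_T)}+\sum_{i\in T}M_{T,i}(z_i),&T\subseteq U,\ |T|\ge2,\\[2pt] a_{(\{i\},z_i)}-\sum_{T'\subseteq U,\ i\in T',\ |T'|\ge2}M_{T',i}(z_i),&T=\{i\}\subseteq U,\\[2pt] a_{(T,z_T)},&T\not\subseteq U.\end{cases}$$
The added terms cancel, so $F(z)=F(x)+\sigma\sum_Tg_T(z_T)$. Each $g_T$ is nonnegative on $B(x,U)$: by the definition of $M_{T,i}$ in the first case, by (5) in the second, and by (c) in the third.

By (b), $g_T$ is identically zero unless $T$ lies in an original scope. Assign each nonzero term $\sigma g_T$ to one such scope, and use the bias $F(x)$. Every new component, multiplied by $\sigma$, is nonnegative on all its local completions. Thus $S$ is strongly sufficient. $\square$

**Proof of Theorem 11.** Choose $\beta=\beta(\alpha,\delta)\in(0,1]$ such that $C\psi(\beta/\alpha)\le\alpha^3\delta/8$. Set
$$d=\lfloor2\bar d\rfloor+1,\qquad\rho=\frac\beta{k^2\sqrt d},\qquad c=\frac{\alpha\beta}{24\ln(4/\delta)},\qquad N=\frac n{k^2\sqrt{\bar d+1}}.$$
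We may assume that $cN\ge1$, since otherwise the claimed bound is zero.

Let $M=\alpha\rho|A|$. Markov's inequality gives $|A|\ge n/2$, and $d\le2(\bar d+1)$. Hence $M\ge\alpha\beta N/3$, which implies
$$M\ge8\ln(4/\delta)\qquad\text{and}\qquad M/4\ge cN.\tag{6}$$

*Few sampled features fail the stability test.* Fix $i\in A$ and condition on $i\in R$. Each comparison $F_{i,v,v'}$ depends only on the neighbors of $i$, of which there are fewer than $d$. Condition also on the values of the neighbors outside $A$. What remains is a function of order at most $k$ of the neighbors inside $A$, each of which belongs to $R$ independently with probability $\rho$.

Pad these neighbors with independent dummy uniform bits until there are exactly $d$ features, and sample the dummy bits at rate $\rho$ too. Features on which a function does not depend have no effect on its stability. The sampled set has size $u\sim\mathrm{Bin}(d,\rho)$ and is uniform given its size. By Theorem 7 and the concavity of $\psi$, the comparison is unstable with probability at most
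$$C\,\mathbb E\,\psi\!\left(\frac{k^2u}{\alpha\sqrt d}\right)\le C\,\psi\!\left(\frac{k^2\rho\sqrt d}{\alpha}\right)=C\psi(\beta/\alpha)\le\frac{\alpha^3\delta}8 .$$
Since $|\mathcal X_i|\le1/\alpha$, feature $i$ has at most $\alpha^{-2}$ comparisons. Therefore $\mathbb E|R\setminus R_{\rm ok}|\le\rho|A|\,\alpha\delta/8=\delta M/8$, and
$$\Pr\big[|R\setminus R_{\rm ok}|>M/4\big]\le\delta/2.\tag{7}$$

*Many sampled features take a minimizing value.* The label depends on the sampled features, so we treat both signs. Fix a reference input $w\in\mathcal D$, and let $z^0$ agree with $w$ on $R$ and with $x$ elsewhere. For $\sigma\in\{-1,1\}$ and $i\in R$, let $v_i^\sigma$ minimize $v\mapsto\sigma F((z^0)^{i\to v})$, with ties broken by a fixed order. Define
$$R^\sigma=\{i\in R:x_i=v_i^\sigma\}.$$
The values $v_i^\sigma$ are determined by $R$ and the features outside $R$. Given these, the events $x_i=v_i^\sigma$ for $i\in R$ are independent, and each has probability at least $\alpha$. Thus $|R^\sigma|$ stochastically dominates $\mathrm{Bin}(|A|,\alpha\rho)$, whose mean is $M$. The Chernoff bound and (6) give
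$$\Pr\Big[\min_{\sigma=\pm1}|R^\sigma|<M/2\Big]\le2e^{-M/8}\le\delta/2.\tag{8}$$

*Combining the estimates.* Both $x$ and $z^0$ lie in $B(x,R)$. For $i\in R_{\rm ok}$, the minimizing values of feature $i$ are therefore the same at these two points. Hence $U\supseteq R^{\sigma(x)}\cap R_{\rm ok}$. Outside the events in (7) and (8),
$$|U|\ge M/2-M/4\ge cN.$$
By Proposition 10, $\omega(F,x)\ge|U|$ for every outcome of $R$. This proves both claims. $\square$

**Proof of Corollary 12.** The lower bound is Theorem 11 with $\bar d+1\le s$. Rounding is harmless because $n/\sqrt s\ge\sqrt n\to\infty$.

For the upper bound, apply Theorem 4 with failure probability $1/2$. Its model is $s$-sparse, so it belongs to both classes. Its omission number exceeds $2n\sqrt{(\ln4)/s}$ with probability at most $1/2<1-\delta$. $\square$

## E Proof of Theorem 2

This bound, conjectured up to its constant in [8], is due to OpenAI [15]. Nothing in this appendix is claimed as new.

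By adding a small positive constant, assume that $p$ never vanishes. We work with real functions on the cube, under the standard inner product. Let $\mathcal V_j=\{\sqrt{|p|}\,q:\deg q\le j\}$, with $\mathcal V_{-1}=\{0\}$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j\ominus\mathcal V_{j-1}$, which has rank $\binom nj$. Define
$$L=\sum_{j=0}^n\Big(j-\frac n2\Big)\Pi_j,\qquad A_r=2^{-n}\sum_{\operatorname{dist}(x,y)=r}L_{xy}^2,$$
where $\operatorname{dist}$ is Hamming distance. Then $\sum_rA_r=2^{-n}\operatorname{tr}L^2=n/4$.

**Locality of $L$.** Let $Z_i$ be multiplication by $x_i$. This operator is symmetric and maps $\mathcal V_j$ into $\mathcal V_{j+1}$, so $\Pi_jZ_i\Pi_l=0$ when $|j-l|>1$. With $\mathbf i=\sqrt{-1}$ and the unitary $O=\sum_j\mathbf i^{\,j}\Pi_j$, it follows that
$$OZ_iO^*-O^*Z_iO=2\mathbf i\,(LZ_i-Z_iL).$$
Thus $LZ_i-Z_iL$ has operator norm at most one. Bounding the norm of its row $x$ gives $\sum_{y:\,y_i\ne x_i}L_{xy}^2\le1/4$. In particular, every off-diagonal entry satisfies $L_{xy}^2\le1/4$. Summing over $i$ gives $\sum_rrA_r\le n/4$, and hence
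$$2A_0+A_1\ge\sum_r(2-r)A_r\ge n/4.$$

Let $I$ be the sum to be bounded, and let $A_1'$ be the contribution to $A_1$ of the edges across which $h_p$ changes. Then $A_1\le A_1'+(n-I)/4$, so
$$I\le8A_0+4A_1'.\tag{9}$$

**A coupling of degrees.** Let $H$ be multiplication by $\operatorname{sgn}(p(x))\prod_ix_i$. The entries of $LH+HL$ equal $\pm2L_{xy}$ on the diagonal and on the edges across which $h_p$ changes. By (9),
$$I\le2\mathcal E,\qquad\text{where }\ \mathcal E:=2^{-n}\|LH+HL\|_F^2 .$$
Since $H$ is orthogonal, the weights $2^{-n}\|\Pi_jH\Pi_l\|_F^2$ define a random pair $(J,J')$ with both marginals $\mathrm{Bin}(n,1/2)$. Moreover, $\mathcal E=\mathbb E(J+J'-n)^2$. Parity is orthogonal to every polynomial of degree less than $n$, so $\Pi_jH\Pi_l=0$ whenever $j+l+k<n$.

Put $X=J-n/2$ and $Y=n/2-J'$. These variables have the same distribution, $\mathbb E|X|\le\sqrt n/2$, and $Y-X\le k$. The increasing function $\varphi(t)=t|t|$ satisfies
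$$\tfrac12(s-t)^2\le|\varphi(s)-\varphi(t)|\le|s-t|\,(|s|+|t|).$$
Since $\mathbb E\varphi(X)=\mathbb E\varphi(Y)$, we conclude that
$$\mathcal E\le2\,\mathbb E|\varphi(X)-\varphi(Y)|=4\,\mathbb E\big(\varphi(Y)-\varphi(X)\big)_+\le4k\,\mathbb E(|X|+|Y|)\le4k\sqrt n.$$
Therefore $I\le8k\sqrt n$. $\square$
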